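# The Price of Pure Differential Privacy in the Multi-Server Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study protocols in which users and $k\ge2$ servers compute on the users' data. The view of an unbounded, semi-honest coalition of $\lceil k/2\rceil$ servers and any number of users must be differentially private. Cheu and Yan showed that non-interactive protocols of this kind need $\Omega(\sqrt d)$ samples to select the best of $d$ features or to identify one of $d$ hypotheses. We show that under pure differential privacy neither bound is tight, and that the two problems have different complexities.

Fix the accuracy, the privacy parameter and $k$. Feature selection then takes $\Theta(d)$ samples, with or without interaction. Simple hypothesis testing has a non-interactive protocol with $\tilde O(d^{2/3})$ samples, and every protocol needs $\Omega(d^{3/5})$. The exponent $2/3$ is optimal when users only upload additive shares of a fixed function of their data, however the servers interact afterwards. The exact exponent for unrestricted testers remains open.

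## 1 Introduction

In the central model of differential privacy [DMNS06], choosing among $d$ candidates is cheap. A trusted analyst needs $O(\log d)$ samples to find the most common of $d$ features [MT07], or to decide which of $d$ known distributions produced the data [BKSW19]. In the local model nobody is trusted, and non-interactive protocols for either task need $\Omega(d\log d)$ samples [Ull18, GKK+20].

The multi-server model lies between the two [Ste20]. Users spread their messages over several servers, and privacy must survive the corruption of some servers together with all other users. Cheu and Yan [CY23] proved lower bounds for non-interactive protocols that resist an unbounded adversary holding $\lceil k/2\rceil$ of the $k$ servers. They convert such a protocol into a private online algorithm and apply the bounds of Cheu and Ullman [CU21]. For feature selection, simple hypothesis testing and parity learning alike, the resulting bound is the square root of the number of candidates.

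Their headline theorem is stated for pure $\varepsilon$-differential privacy. The argument also covers $(\varepsilon,\delta)$-privacy with small $\delta$, where adding Gaussian noise to a shared sum nearly attains the square root. It therefore cannot detect any further cost of taking $\delta=0$. How many samples do purely private protocols really need?

### 1.1 Our Results & Techniques

All results are for pure privacy against an unbounded, semi-honest adversary who controls $\lceil k/2\rceil$ servers and any set of users. The lower bounds allow any finite number of rounds of discrete messages. The protocols are non-interactive, and their sample bounds treat $k$ as a constant. Formal statements are in Section 4 and Appendix A.

**Theorem 1.1 (Informal).** *Selecting the most common of $d\ge4$ features to within $\alpha\le1/4$ requires $\Omega(d/(\alpha\varepsilon))$ samples. For $\varepsilon\le1$, it can be done with $O(d/(\alpha\varepsilon)+\log(d)/\alpha^2)$.*

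For constant $\alpha$ and $\varepsilon$, the servers thus save only a logarithmic factor over the local model. For hypothesis testing they save a polynomial factor. Call a protocol a *sharing protocol* if each user uploads additive shares of a fixed function of its data and takes no further part.

**Theorem 1.2 (Informal).** *Fix a separation $\alpha<1/2$ and $\varepsilon\le1$. There is a sharing protocol that identifies one of $d$ hypotheses from $\tilde O(d^{2/3})$ samples. For some set of $d$ hypotheses, every protocol needs $\Omega(d^{3/5})$ samples and every sharing protocol needs $\tilde\Omega(d^{2/3})$.*

For learning arbitrary parities, a noisy histogram shows that the exponent in [CY23] is already right. The three problems therefore have three different exponents.

| Problem | Central model | Lower bound in [CY23] | Lower bound here | Upper bound here |
|---|---|---|---|---|
| Selection, $d$ features | $O(\log d)$ | $\Omega(d^{1/2})$ | $\Omega(d)$ | $O(d)$ |
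| Testing, $d$ hypotheses | $O(\log d)$ | $\Omega(d^{1/2})$ | $\Omega(d^{3/5})$; $\tilde\Omega(d^{2/3})$ for sharing protocols | $\tilde O(d^{2/3})$ |
| Parities on $d$ bits | $O(d)$ | $\Omega(2^{d/2})$ | – | $O(\sqrt d\,2^{d/2})$ |

*Table 1: Sample complexity under pure privacy, for constant $\alpha$, $\varepsilon$ and $k$.*

We do not pass through online algorithms. We divide the parties into two sides, each of which the adversary could corrupt, and study the messages that cross between them. For selection one such cut is enough. A population with two nonzero records encodes set disjointness, and group privacy limits what the crossing messages reveal about those records.

The testing bounds are the main technical contribution. A tester need only be accurate on $d$ distributions, and the hard ones almost never repeat a record, so the same argument does not apply. We proceed in two stages.

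First, we bound what a cut reveals about the *sum* of $s$ uniformly random records. Imagine moving each record by $a/\sqrt s$, for a random direction $a$. If the cut is informative about the sum, each user noticeably affects the likelihood of this move. To first order, a single user moved by a constant multiple of $-a$ has about $\sqrt s$ times that effect, with the opposite sign. Pure privacy caps this at $\varepsilon$, however improbable the record is. Most of the work lies in controlling the higher-order terms.

Second, we switch the users to the true hypothesis one at a time in a random order, moving each across the cut as we do. Averaging over the order leaves only sums of records, to which the first stage applies.

### 1.2 Related Work

The closest work is [CY23], whose model and problem definitions we use. The idea of a user-by-user hybrid argument comes from [CU21]. To our knowledge, the square-root bounds were the best published ones for purely private multi-server selection and hypothesis testing. Damgård, Keller, Nelson, Orlandi and Pagh [DKN+23] obtain near-central accuracy for selection when most servers are honest, so the corruption threshold matters. Asi et al. [AFN+26] study private selection through federated APIs.

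Partitioning the parties is a classical technique [CK91]. McGregor et al. [MMP+10] connected two-party privacy to information cost. Our selection bound combines that connection with the packing idea of Hardt and Talwar [HT10] and the disjointness argument of Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04]. Braverman et al. [BGM+16] prove communication bounds for detecting one biased coordinate with a public transcript. Here the channels are private and each cut has its own transcript.

Our protocols use the shared summation of Steinke [Ste20], and the selection protocol uses the noise of Steinke and Ullman [SU16]. The tester starts from bounded log-likelihoods, as do Gopi et al. [GKK+20], and compresses them with a random sign sketch in the style of [CCF02]. Amin, Joseph and Mao [AJM20] earlier balanced compression against privacy noise to reach an exponent of $2/3$ for uniformity testing.

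## 2 Preliminaries

Logarithms are natural unless marked, and $\|\cdot\|$ is the Euclidean norm. We write $\mathrm{TV}$ for total variation distance and $\gamma$ for $N(0,I_d)$. The notation $P\approx_\varepsilon Q$ means that the probabilities of each event under $P$ and $Q$ are within a factor $e^\varepsilon$. We use three standard facts.

**Fact 2.1.**

1. *(Donsker–Varadhan)* $\log\mathbb E_Pe^f\ge\mathbb E_Qf-\mathrm{KL}(Q\|P)$. In particular, if $Q$ has mean $m$ then $\mathrm{KL}(Q\|\gamma)\ge\|m\|^2/2$.
2. *(Poincaré)* $\mathrm{Var}_\gamma f\le\mathbb E_\gamma\|\nabla f\|^2$.
3. *(Hermite expansion)* For $|r|<1$, let $T_rf(a)=\mathbb E_{g\sim\gamma}f(ra+\sqrt{1-r^2}\,g)$. If $f=\sum_{q\ge0}f^{(q)}$ is the orthogonal decomposition of $f\in L^2(\gamma)$ by Hermite degree, then $T_rf=\sum_qr^qf^{(q)}$.

### 2.1 Multi-Server Protocols

There are $n$ users, each with one input, and $k\ge2$ servers without inputs. Every two parties share a private channel. A protocol runs for finitely many rounds. In each round, each party draws its outgoing messages from a countable set, with probabilities that depend on its input and on everything it has sent or received. At the end, server $k$ announces the output to everyone.

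The *view* of a coalition consists of its users' inputs and all messages its members send or receive. The non-interactive protocols of [CY23] are the special case in which users speak once to the servers, and each server then speaks once to later servers.

**Definition 2.2.** A protocol is *$\varepsilon$-private* if the following holds for every coalition of at most $\lceil k/2\rceil$ servers and any number of users. Whenever $\vec x$ and $\vec x\,'$ differ in one user outside the coalition, its views satisfy $\mathrm{View}(\vec x)\approx_\varepsilon\mathrm{View}(\vec x\,')$.

**Definition 2.3.** In a *sharing protocol*, user $i$ has a fixed map $\phi_i$ into a finite abelian group. It draws $k$ group elements uniformly subject to their sum being $\phi_i(x_i)$, and sends one to each server. It has no other communication apart from hearing the output. The servers may interact arbitrarily.

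### 2.2 Cuts

For $S\subseteq[n]$, the *left side* consists of the users in $S$ and the first $\lceil k/2\rceil$ servers. The *right side* is everyone else. Let $W_S$ be the list of messages between the two sides.

**Lemma 2.4.** *Every $\varepsilon$-private protocol has these properties.*

1. *$\Pr[W_S=w\mid\vec x]$ is a function of $(w,x_S)$ times a function of $(w,x_{[n]\setminus S})$. For independent inputs, the two sides' views are independent given $W_S$. The conditional law of either view does not depend on the other side's input distribution.*
2. *If $S\subseteq S'$, the right view for $S$ determines $W_{S'}$, and the left view for $S'$ determines $W_S$. Every $W_S$ determines the output.*
3. *Changing the inputs of $m$ users changes $\Pr[W_S=w]$ by a factor of at most $e^{\varepsilon m}$. For independent inputs, the same holds for changing their input distributions.*

*Proof.* The probability of a complete transcript is a product with one factor per party. Each factor depends only on that party's input and messages. Grouping the factors by side gives (1).

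Every message in $W_{S'}$ involves a party on the right of $S'$, and that party is also on the right of $S$. The left case is symmetric. The output crosses every cut, from server $k$ to server 1. This gives (2).

Each side is an allowed coalition and sees $W_S$, and each user lies outside one of the sides. So $W_S$ is $\varepsilon$-differentially private in every input, which gives (3). ∎

By (3), the support of $W_S$ does not depend on the inputs. We always restrict $w$ to this support.

## 3 From Pure Privacy to a Bound on Sums

**Theorem 3.1.** *Let $\varepsilon\le1$, and run an $\varepsilon$-private protocol on independent uniform $x_1,\dots,x_n\in\{\pm1\}^d$. Fix $S\subseteq[n]$, let $T$ be $S$ or its complement, and put $s=|T|\ge1$. Define*
$$V=\mathbb E\,\Big\|\,\mathbb E\Big[\sum_{i\in T}x_i\ \Big|\ W_S\Big]\Big\|^2 .$$
*For a universal constant $C$:*

1. $V\le4\varepsilon^2s^2$;
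2. $V\le C\varepsilon^{4/3}s^{5/3}$;
3. $V\le C\varepsilon s^{3/2}\log(2s)$, *if the protocol is a two-server sharing protocol.*

Part (1) is immediate. Given $W_S$, the density of $x_i$ with respect to the uniform distribution is $1+h$ with $|h|\le e^\varepsilon-1\le2\varepsilon$. Bessel's inequality gives $\|\mathbb E[x_i\mid W_S]\|\le2\varepsilon$, and the triangle inequality finishes the proof.

Part (1) implies the other parts when $\varepsilon^2s\le4$, so assume $\varepsilon^2s>4$. The argument is symmetric in the two sides, so take $T=S=\{1,\dots,s\}$. We bound $V$ by a divergence, relate that divergence to a power series, bound the coefficients of the series, and combine the results.

### 3.1 Step One: Moving to Gaussian Inputs

Let the protocol accept inputs in $\mathbb R^d$ by having each user first take coordinatewise signs. This preserves privacy. Put $\tau=1/\sqrt s\le1/2$, and write $W_t$ for $W_{\{1,\dots,t\}}$.

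Fix centers $\mu=(\mu_1,\dots,\mu_s)$ in $\mathbb R^d$. We use two kinds of product distributions on inputs. In both, users outside $S$ hold uniform sign vectors.

- Under $P$, each user $i\le s$ holds $\mu_i+g_i$ with $g_i\sim\gamma$.
- For $a\in\mathbb R^d$, the distribution $Q_t^a$ is the same, except that each user $i\le t$ draws from $N(\mu_i+\tau a,(1-\tau^2)I_d)$.

Define
$$\ell_t(a,w)=\log\frac{Q_t^a(W_t=w)}{P(W_t=w)},\qquad D_t=-\mathbb E\,\ell_t(a,W_t),$$
where $a\sim\gamma$ and $W_t\sim P$ are independent. The number $D_t$ is an average KL divergence. We have $D_0=0$, $|\ell_t|\le\varep t$ and $0\le D_t\le\varepsilon t$.

**Claim 3.2.** *If $\mu_1,\dots,\mu_s$ are independent draws from $\gamma$, then $V\le4\pi s\,\mathbb E_\mu D_s$.*

*Proof.* Draw $\mu$, then draw $W=W_S$ under $P$, and draw $a\sim\gamma$ independently. The sign vectors $x_i$ are now independent and uniform, as in the theorem.

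Let $\nu=(\mu_i+\tau a)_{i\le s}$. The law $Q_s^a$ depends on $(\mu,a)$ only through $\nu$. Replacing it by the true conditional law of $W$ given $\nu$ can only increase the expected log-likelihood. Hence
$$\mathbb E_\mu D_s\ \ge\ \mathbb E\log\frac{\Pr[W\mid\mu,a]}{\Pr[W\mid\nu]}\ =\ I(\mu,a;W\mid\nu).$$

The vector $\xi=(\tau\sum_i\mu_i-a)/\sqrt2$ has law $\gamma$. It is jointly Gaussian and uncorrelated with $\nu$, so it is independent of $\nu$. By Fact 2.1(1),
$$I(\mu,a;W\mid\nu)\ \ge\ I(\xi;W\mid\nu)\ \ge\ I(\xi;W)\ \ge\ \tfrac12\,\mathbb E\,\|\mathbb E[\xi\mid W]\|^2 .$$

Finally, $W$ depends on $\mu$ only through the signs, and $\mathbb E[\mu_i\mid x_i]=x_i/\sqrt\pi$. So $\mathbb E[\xi\mid W]=\mathbb E[\sum_{i\le s}x_i\mid W]/\sqrt{2\pi s}$, which proves the claim. ∎

From now on, $\mu$ is fixed and arbitrary. Let $D=\max_{t\le s}D_t$, attained at $t=m$. It remains to bound $D$.

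### 3.2 Step Two: The Response to One Aligned User

For a user $i\le s$ and $t\in\{i-1,i\}$, define
$$h_{i,t}(g,w)=\frac{P(W_t=w\mid g_i=g)}{P(W_t=w)}-1 .$$
For every $w$, this function of $g$ has Gaussian mean zero and is bounded by $2\varepsilon$. For $|r|<1$, set
$$\rho_{i,t}(r)=\mathbb E_{W_t\sim P}\big\langle\ell_t(\cdot,W_t),\,T_rh_{i,t}(\cdot,W_t)\big\rangle_{L^2(\gamma)},\qquad R(r)=\sum_{i=1}^m\big(\rho_{i,i}(r)-\rho_{i,i-1}(r)\big).$$
Informally, $R(r)$ adds up the effect on the log-likelihood of giving one user at a time correlation $r$ with $a$.

**Claim 3.3.**

1. $D\le R(\tau)$.
2. $R(r)\ge-\varepsilon s$ *for all $|r|<1$.*
3. *For a two-server sharing protocol, $|R(r)|\le3\varepsilon s$ for all $|r|<1$.*

*Proof.* Fix $i$, $a$ and $r$. Obtain $P'$ from $P$, and $Q'$ from $Q_{i-1}^a$, by changing user $i$'s distribution to $N(\mu_i+ra,(1-r^2)I_d)$. For $t\in\{i-1,i\}$,
$$P'(W_t=w)=P(W_t=w)\big(1+T_rh_{i,t}(a,w)\big).$$
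It follows that $\mathbb E_a\mathbb E_{P'}\ell_t(a,W_t)=-D_t+\rho_{i,t}(r)$. Summing over $i$, each with its own $P'$, gives
$$R(r)-D=\sum_{i=1}^m\mathbb E_a\mathbb E_{P'}\big[\ell_i(a,W_i)-\ell_{i-1}(a,W_{i-1})\big].\tag{1}$$

The distributions $P'$ and $Q'$ differ only in users $1,\dots,i-1$. By Lemma 2.4(1), the likelihood ratio $Q'/P'$ of $W_{i-1}$ is still $e^{\ell_{i-1}}$. By Lemma 2.4(1) and (2), the law of $W_i$ given $W_{i-1}$ is the same under both. Data processing yields
$$\mathrm{KL}\big(P'(W_i)\,\|\,Q'(W_i)\big)\le-\mathbb E_{P'}\ell_{i-1}(a,W_{i-1}).$$
The left side equals
$$\mathrm{KL}\big(P'(W_i)\,\|\,P(W_i)\big)-\mathbb E_{P'}\ell_i(a,W_i)+\mathbb E_{P'}\log\frac{Q_i^a(W_i)}{Q'(W_i)} .$$
The first term is nonnegative. The last is at least $-\varepsilon$, because $Q_i^a$ and $Q'$ differ only in user $i$. When $r=\tau$ the last term is zero, because then $Q'=Q_i^a$. So each summand in (1) is at least $-\varepsilon$, and is nonnegative at $r=\tau$. This proves parts (1) and (2).

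Now take a two-server sharing protocol, and let $y_i$ be user $i$'s input. The only message in $W_{i-1}$ that is missing from $W_i$ is this user's share to server 1. That share is determined by $y_i$ and the share to server 2. So $(y_i,W_i)$ determines $W_{i-1}$.

The pair $(y_i,W_i)$ is also a function of the right view for the cut $\{1,\dots,i-1\}$. Its law given $W_{i-1}$ is therefore the same under $P'$ and $Q'$, and it has the same likelihood ratio as $W_{i-1}$:
$$\ell_{i-1}(a,W_{i-1})=\log\frac{Q'(W_i\mid y_i)}{P'(W_i\mid y_i)} .$$
By privacy, the numerator is within a factor $e^\varepsilon$ of $Q_i^a(W_i)$, and the denominator is within a factor $e^\varepsilon$ of $P(W_i)$. Each summand in (1) thus has absolute value at most $2\varepsilon$. Part (3) follows, since $0\le D\le\varepsilon s$. ∎

### 3.3 Step Three: Controlling the Higher-Order Terms

By Fact 2.1(3), $R$ is a power series $R(r)=\sum_{q\ge1}b_qr^q$. It has no constant term because each $h_{i,t}$ has mean zero. We bound its coefficients in terms of $D$ itself, using a lemma proved in Appendix B.

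**Lemma 3.4.** *Let $f:\mathbb R^d\to\mathbb R$ be smooth and bounded, with bounded gradient. If $f(a)+\|a\|^2$ is convex, then*
$$\mathrm{Var}_\gamma(T_{1/2}f)\le2\big(\log\mathbb E_\gamma e^f-\mathbb E_\gamma f\big).$$

**Claim 3.5.** $\ \sum_{q\ge1}2^{-q}|b_q|\le6\varepsilon s\sqrt D$.

*Proof.* Fix $t$ and $w$. Expanding the Gaussian densities shows that $Q_t^a(W_t=w)$ equals
$$\exp\Big(-\frac{t\tau^2\|a\|^2}{2(1-\tau^2)}\Big)$$
times a positive mixture of exponentials of linear functions of $a$. Such a mixture is log-convex. Since $t\tau^2\le1$ and $\tau\le1/2$, the function $\ell_t(a,w)+\|a\|^2$ is convex.

Moreover, $e^{\ell_t(\cdot,w)}$ is a Gaussian smoothing of a function with values in $[e^{-\varepsilon t},e^{\varepsilon t}]$. This gives the regularity required by Lemma 3.4.

For each $a$ we have $\mathbb E_Pe^{\ell_t(a,W_t)}=1$. So Lemma 3.4 and Jensen's inequality give
$$\mathbb E_P\,\mathrm{Var}_\gamma\big(T_{1/2}\ell_t(\cdot,W_t)\big)\le2\big(\log\mathbb E_P\mathbb E_a\,e^{\ell_t}+D_t\big)\le2D .$$
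By Cauchy–Schwarz,
$$\sum_{q\ge1}2^{-q}\,\mathbb E_P\big|\langle\ell_t^{(q)},h_{i,t}^{(q)}\rangle\big|\le\sqrt{2D}\cdot2\varepsilon .$$
The series $R$ is a signed sum of at most $2s$ functions $\rho_{i,t}$, and $4\sqrt2<6$. ∎

### 3.4 Completing the Proof

Claim 3.5 implies
$$|R(r)-b_1r|\le24\varepsilon s\sqrt D\,r^2\qquad\text{for }|r|\le\tfrac12 .\tag{2}$$
Taking $r=\tau$ and using Claim 3.3(1), we get $D\le b_1/\sqrt s+24\varepsilon\sqrt D$. Since $24\varepsilon\sqrt D\le D/2+288$,
$$D\le2b_1/\sqrt s+576 .\tag{3}$$

*General protocols.* For $0<r\le1/2$, apply (2) and Claim 3.3(2) at $-r$. This gives
$$b_1\le\varepsilon s\,\big(1/r+24r\sqrt D\big).$$
The choice $r=\frac12(1+D)^{-1/4}$ yields $b_1\le14\varepsilon s(1+D)^{1/4}$. Substituting into (3) and using $\varepsilon\sqrt s\ge1$,
$$1+D\le605\,\varepsilon\sqrt s\,(1+D)^{1/4}.$$
Therefore $D=O\big((\varepsilon^2s)^{2/3}\big)$.

*Sharing protocols.* Truncate $R$ at degree $N=\lceil\log_2(6\sqrt s)\rceil$. On $[-\frac14,\frac14]$, Claim 3.5 and $D\le s$ bound the truncation error by $2^{-N}\cdot6\varepsilon s\sqrt D\le\varepsilon s$. By Claim 3.3(3), the truncated polynomial is at most $4\varepsilon s$ in absolute value there.

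Bernstein's inequality states that a degree-$N$ polynomial $p$ satisfies $|p'(0)|\le N\max_{[-1,1]}|p|$. After rescaling, it gives $|b_1|\le16N\varepsilon s$. By (3), $D=O(\varepsilon\sqrt s\log(2s))$.

Both bounds hold for every $\mu$. Claim 3.2 now gives parts (2) and (3) of Theorem 3.1. ∎

**Why is the general bound weaker?** A user with extra private randomness can destroy information as it crosses the cut, so data processing only bounds $R$ from below. A large linear coefficient can then be offset by a large quadratic one. In a sharing protocol the crossing can be undone once the user's input is known, which bounds $R$ on both sides. We do not know whether extra randomness really helps.

## 4 Lower Bounds for Multi-Server Protocols

### 4.1 Feature Selection

**Definition 4.1.** A protocol solves *$(\alpha,d)$-selection* if, given i.i.d. inputs from any distribution on $\{0,1\}^d$, it outputs with probability at least $0.99$ a coordinate whose mean is within $\alpha$ of the largest.

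**Theorem 4.2.** *Let $d\ge4$, $0<\alpha\le1/4$ and $\varepsilon>0$. Every $\varepsilon$-private protocol for $(\alpha,d)$-selection has $n\ge d/(300\alpha\varepsilon)$.*

*Proof.* **The population.** Draw independent uniform $Y,Z\in\{0,1\}^d$. Define $u,v\in\{0,1\}^d$ by $(u_j,v_j)=(Z_j,0)$ if $Y_j=0$, and $(u_j,v_j)=(0,Z_j)$ otherwise.

Independently label each user "$u$" with probability $2\alpha$, "$v$" with probability $2\alpha$, and "$0$" otherwise. Give each user the vector named by its label. Conditioned on $(u,v)$, the inputs are i.i.d., and coordinate $j$ has mean $2\alpha(u_j+v_j)$.

Let $L$ be the list of labels, let $S$ be the set of users labeled "$u$", and put $W=W_S$.

**Privacy limits the information.** Given $L$, replacing $(u,v)$ by $(0,0)$ changes only the users with nonzero labels. Their expected number is $4\alpha n$. By Lemma 2.4(3), the law of $W$ is on average within KL divergence $4\alpha\varepsilon n$ of a law that does not depend on $Z$. Since the $Z_j$ are independent,
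$$\sum_jI(Z_j;W\mid Y,L)\le I(Z;W\mid Y,L)\le4\alpha\varepsilon n .\tag{4}$$

**Accuracy requires information.** This step follows [BJKS04]. Fix $j$, and condition on $L$ and on all of $Y$ except $Y_j$. Let $p_{bc}$ be the law of $W$ when $(u_j,v_j)$ is set to $(b,c)$.

Under this conditioning, the remaining coordinates of $u$ are independent of those of $v$. Lemma 2.4(1) then gives $p_{00}p_{11}=p_{01}p_{10}$ pointwise. So the Hellinger distance, defined by $H^2(p,p')=1-\sum_w\sqrt{p(w)p'(w)}$, satisfies $H(p_{00},p_{11})=H(p_{01},p_{10})$.

A uniform bit that chooses between $p$ and $p'$ has mutual information at least $H^2(p,p')/2$ with the resulting sample. This follows from $\mathrm{KL}\ge2H^2$ and the triangle inequality. Using also $\mathrm{TV}^2\le2H^2$,
$$I(Z_j;W\mid Y,L)\ \ge\ \tfrac14\mathbb E\big[H^2(p_{00},p_{10})+H^2(p_{00},p_{01})\big]\ \ge\ \tfrac18\mathbb E\,H^2(p_{00},p_{11})\ \ge\ \tfrac1{16}\mathbb E\,\mathrm{TV}^2(p_{00},p_{11}).$$

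Let $J$ be the output. When $(u_j,v_j)=(1,1)$, coordinate $j$ is the only correct answer, so $J=j$ with probability at least $0.99$. In the original experiment, $\Pr[J=j\mid Z_j=0]\le2\Pr[J=j]$. Averaging over $j$,
$$\frac1d\sum_j\mathbb E\,\mathrm{TV}(p_{00},p_{11})\ge0.99-\frac2d\ge0.49 .$$
Together with (4) and Jensen's inequality, this gives $4\alpha\varepsilon n\ge(0.49)^2d/16$. ∎

### 4.2 Simple Hypothesis Testing

**Definition 4.3.** Let $\mathcal P$ be a known set of $d$ distributions at pairwise total variation distance at least $\alpha$. A protocol *tests $\mathcal P$* if, given i.i.d. inputs from any member, it names that member with probability at least $0.99$.

For $j\in[d]$, let $\mathbf D_j$ have density $1+2\alpha x_j$ with respect to the uniform distribution on $\{\pm1\}^d$. Any two of these are at distance exactly $\alpha$.

**Theorem 4.4.** *Let $d\ge2$, $0<\alpha<1/2$ and $0<\varepsilon\le1$. Every $\varepsilon$-private protocol that tests $\{\mathbf D_1,\dots,\mathbf D_d\}$ has*
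$$n=\Omega\left(\frac{d^{3/5}}{\alpha^{6/5}\varepsilon^{4/5}}+\frac{\sqrt d}{\alpha\varepsilon}\right).$$
*If it is a sharing protocol, then also*
$$n\log^{2/3}(2n)=\Omega\left(\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}\right).$$

Theorem 3.1 concerns only uniform inputs. The next lemma connects it to testing.

**Lemma 4.5.** *Suppose an $\varepsilon$-private protocol tests $\{\mathbf D_1,\dots,\mathbf D_d\}$. Suppose also that the quantity $V$ of Theorem 3.1 is at most $v(s)$ whenever $|T|=s$. Then*
$$\sum_{s=1}^n\frac{\sqrt{v(s)}}s\ \ge\ \frac{\sqrt d}{20\alpha}.$$

*Proof.* All expectations are for uniform inputs. Fix $j$ for now, and let $f_i=2\alpha x_{i,j}$. Define
$$F_S=\mathbb E\Big[\prod_{i\in S}(1+f_i)\ \Big|\ W_S\Big],\qquad\psi_S=\frac{2F_S}{1+F_S},\qquad\Delta_S=1-\mathbb E\,\psi_S .$$
Here $F_S$ is the likelihood ratio of $W_S$ when the users in $S$ switch to $\mathbf D_j$. Since $\mathbb EF_S=1$, we have $\Delta_S=\mathbb E\frac{(F_S-1)^2}{2(1+F_S)}$. Consequently
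$$\mathbb E(\psi_S-1)^2\le2\Delta_S,\qquad\tfrac12\mathbb E|F_S-1|\le\sqrt{\Delta_S},\tag{5}$$
where the second inequality is Cauchy–Schwarz.

**Moving one user.** Let $i\notin S$ and $S'=S\cup\{i\}$. By Lemma 2.4(1), conditioning on the whole right view for $S$, in place of $W_S$, leaves $F_S$ unchanged. That view determines $x_i$ and $W_{S'}$. Hence
$$F_{S'}=\mathbb E\big[F_S(1+f_i)\mid W_{S'}\big].\tag{6}$$

For $F>0$, the number $2F/(1+F)$ is the minimum over $\lambda$ of $2\lambda^2+2(1-\lambda)^2F$, attained at $\lambda=F/(1+F)$. Take $\lambda=\psi_{S'}/2$, which is a function of $W_{S'}$. By (6),
$$\mathbb E[(1+f_i)\psi_S]\ \le\ \mathbb E\big[2\lambda^2(1+f_i)+2(1-\lambda)^2F_{S'}\big]\ =\ \mathbb E\,\psi_{S'}+\tfrac12\mathbb E[\psi_{S'}^2f_i].$$
As $\mathbb Ef_i=0$, this rearranges to
$$\Delta_{S'}-\Delta_S\le\tfrac12\mathbb E\big[(\psi_{S'}^2-1)f_i\big]-\mathbb E\big[(\psi_S-1)f_i\big].\tag{7}$$

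**Averaging over the order.** Let $\bar\Delta_s$ be the average of $\Delta_S$ over $j$ and over sets of size $s$. Let $\Delta^*=\max_s\bar\Delta_s$. Average (7) over $j$ and over all pairs $(S,i)$ with $|S|=s$.

Given $S'$, the user $i$ is uniform in $S'$. Given $S$, it is uniform outside $S$. So $f_i$ becomes an average over $S'$ in the first term of (7), and an average over $[n]\setminus S$ in the second.

Condition these averages on $W_{S'}$ and $W_S$ respectively. Then apply Cauchy–Schwarz, using (5) and $|\psi_{S'}^2-1|\le3|\psi_{S'}-1|$. The result is
$$\bar\Delta_{s+1}-\bar\Delta_s\le2\alpha\sqrt{\frac{2\Delta^*}d}\left(\frac32\cdot\frac{\sqrt{v(s+1)}}{s+1}+\frac{\sqrt{v(n-s)}}{n-s}\right).$$
Summing from $\bar\Delta_0=0$ gives
$$\sqrt{\Delta^*}\le\frac{5\sqrt2\,\alpha}{\sqrt d}\sum_{s=1}^n\frac{\sqrt{v(s)}}s .$$

**Using accuracy.** Under $\mathbf D_j$, the output is $j$ with probability at least $0.99$. Under uniform inputs, this probability averages to at most $1/d\le1/2$ over $j$. Since $W_{[n]}$ determines the output, (5) gives $\sqrt{\bar\Delta_n}\ge0.49$. The lemma follows. ∎

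*Proof of Theorem 4.4.* Insert parts (1) and (2) of Theorem 3.1 into Lemma 4.5. They give
$$\varepsilon n=\Omega(\sqrt d/\alpha)\qquad\text{and}\qquad\varepsilon^{2/3}n^{5/6}=\Omega(\sqrt d/\alpha),$$
which is the first statement.

For a sharing protocol, merge the servers on each side into one. Each merged server splits the shares it receives uniformly among the servers it simulates. This is a two-server sharing protocol with the same output distribution. It is $\varepsilon$-private, because each allowed view is a function of an allowed view in the original protocol. Theorem 3.1(3) and Lemma 4.5 give
$$\sqrt{\varepsilon\log(2n)}\;n^{3/4}=\Omega(\sqrt d/\alpha),$$
which is the second statement. ∎

## Appendix A: Non-Interactive Protocols

Throughout this appendix, $k$ is constant and $\varepsilon\le1$. All three protocols use shared summation [Ste20].

Take a bounded encoding $\phi$ into $\mathbb Z^m$, and integer noise $\eta$ such that $\phi(x)+\eta\approx_\varepsilon\phi(x')+\eta$ for all $x,x'$. Each user shares $\phi(x_i)$ additively modulo $M$. Each server adds its own copy of $\eta$ to the sum of its shares and passes the result to server $k$. That server recovers
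$$\sum_i\phi(x_i)+\eta_1+\dots+\eta_k .$$
We choose $M$ so that wrap-around has probability below $10^{-3}$.

This is a non-interactive sharing protocol, and it is private even if only one server is honest. An honest user's shares to the other servers are uniform and independent of its input. Given everyone else's inputs, the adversary's view is therefore a post-processing of $\phi(x_i)$ plus the honest server's noise.

### A.1 Feature Selection and Parity Learning

**Claim A.1.** *There is an $\varepsilon$-private non-interactive sharing protocol for $(\alpha,d)$-selection with $n=O(d/(\alpha\varepsilon)+\log(d)/\alpha^2)$.*

*Proof.* Let $\phi(x)=x$. Draw a vector in $\mathbb R^d$ with density proportional to $e^{-\varepsilon\|z\|_\infty}$ [SU16], and round its coordinates to obtain $\eta$. Privacy holds because $\|x-x'\|_\infty\le1$ and rounding commutes with integer shifts.

Before rounding, the $\ell_\infty$ norm has a Gamma distribution with mean $d/\varepsilon$. By Markov's and Hoeffding's inequalities, all the noisy averages are within $\alpha/2$ of the true means with probability at least $0.995$. Output the coordinate with the largest one. ∎

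**Claim A.2.** *There is an $\varepsilon$-private non-interactive sharing protocol that takes $O(\sqrt{d\,2^d}/(\alpha\varepsilon)+d/\alpha^2)$ labeled examples on $d$ bits and outputs, with probability at least $0.99$, a signed parity whose error is within $\alpha$ of the best.*

*Proof.* Let $\phi(x)$ be the indicator vector of $x$ among the $2^{d+1}$ labeled examples. Add discrete Laplace noise of scale $2/\varepsilon$ to every cell.

The number of mistakes of a parity is a sum of cells. Bernstein's tail bound and a union bound show that the noise in all these sums is $O(\sqrt{d\,2^d}/\varepsilon)$. Hoeffding's inequality bounds all sampling errors by $O(\sqrt{d/n})$. Output the parity with the fewest estimated mistakes. ∎

### A.2 Simple Hypothesis Testing

**Theorem A.3.** *Every set of $d$ distributions at pairwise distance at least $\alpha$ can be tested by an $\varepsilon$-private non-interactive sharing protocol with*
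$$n=\tilde O\left(\frac{d^{2/3}}{\alpha^{8/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\alpha^2\varepsilon}+\frac1{\alpha^4}\right),$$
*where $\tilde O$ hides factors polylogarithmic in $d/\alpha$.*

For constant $\alpha$, this matches Theorem 4.4 for sharing protocols in both $d$ and $\varepsilon$, up to logarithms. We do not claim that the dependence on $\alpha$ is optimal.

*Proof.* **Features.** Let $p_1,\dots,p_d$ be the densities and $\bar p$ their average. Write $\mathbb E_j$ for expectation under $p_j$. Define $L(x)\in\mathbb Z^d$ by
$$L_j(x)=\big\lfloor4\alpha^{-2}\log\big(1+p_j(x)/\bar p(x)\big)\big\rfloor,$$
with $L(x)=0$ where $\bar p(x)=0$. Its entries lie in $[0,B]$ for $B=4\alpha^{-2}\log(1+d)$.

The densities $q_j=(p_j+\bar p)/2$ are at pairwise distance at least $\alpha/2$. For $j\ne j'$, Pinsker's inequality gives
$$\int(p_j-p_{j'})\log\frac{p_j+\bar p}{p_{j'}+\bar p}=2\,\mathrm{KL}(q_j\|q_{j'})+2\,\mathrm{KL}(q_{j'}\|q_j)\ge2\alpha^2 .$$
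So before rounding, the means of $L$ under $p_j$ and $p_{j'}$ differ by at least $4$ in coordinate $j$ or in coordinate $j'$. After rounding, $\|\mathbb E_jL-\mathbb E_{j'}L\|_\infty\ge3$.

**Compression.** Let $K=\lceil(B^2\varepsilon^2d)^{1/3}\rceil$ and $N=\lceil2\log_2d\rceil+1$. Draw independent uniform sign matrices $G_1,\dots,G_N\in\{\pm1\}^{K\times d}$, and put $A_r=G_r^\top G_r/K$.

For any vector $z$ and coordinate $l$,
$$(A_rz)_l=z_l+\frac1K\sum_{c=1}^K\sum_{l'\ne l}(G_r)_{cl}(G_r)_{cl'}\,z_{l'}.\tag{8}$$
The sign products in this sum are independent and uniform. The sum is therefore symmetric, and $|(A_rz)_l|\ge|z_l|$ with probability at least $1/2$. By a union bound, with probability at least $3/4$ every pair $j\ne j'$ has some $r$ with
$$\|A_r(\mathbb E_jL-\mathbb E_{j'}L)\|_\infty\ge3 .\tag{9}$$

Call $x$ *good* if, for every $r$,
$$\|G_rL(x)\|_\infty\le\kappa B\sqrt d\qquad\text{and}\qquad\|A_rL(x)\|_\infty\le B+\kappa B\sqrt{d/K}.$$
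By Hoeffding's inequality and (8), a fixed $x$ is bad with probability at most $2N(K+d)e^{-\kappa^2/2}$. Choose $\kappa=O(\sqrt{\log(d/\alpha)})$ so that this is at most $1/(8d^2B)$. By Markov's inequality, with probability at least $3/4$,
$$\sum_j\Pr_{x\sim p_j}[x\text{ is bad}]\le\frac1{2dB}.\tag{10}$$
Fix matrices satisfying both (9) and (10). No public randomness is needed.

**Protocol.** Let $\phi(x)=(G_rL(x))_{r\le N}$ for good $x$, and $\phi(x)=0$ otherwise. Use independent discrete Laplace noise of scale $\sigma=2NK\kappa B\sqrt d/\varepsilon$ in each coordinate. The $\ell_1$ sensitivity of $\phi$ is at most $\sigma\varepsilon$, so the protocol is $\varepsilon$-private on all inputs.

Let $\Gamma$ be the linear map that applies $G_r^\top/K$ to the $r$th block, and put $\theta_j=\mathbb E_j\Gamma\phi(x)$. Server $k$ applies $\Gamma$ to the noisy average. It outputs the $j$ for which $\theta_j$ is nearest to the result in $\ell_\infty$.

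**Accuracy.** We always have $\|A_rL(x)\|_\infty\le dB$. By (10), zeroing the bad inputs moves each mean by at most $1/2$. By (9), the points $\theta_j$ are then at pairwise $\ell_\infty$ distance at least $2$. It suffices to estimate the true $\theta_j$ with error below $1$.

By the second goodness condition and Hoeffding's inequality, the sampling error in all $Nd$ coordinates is
$$\tilde O\Big(B\sqrt{(1+d/K)/n}\Big).$$
The noise in each coordinate is a signed sum of $kK$ independent discrete Laplace variables, divided by $nK$. By Bernstein's tail bound, in all coordinates it is
$$\tilde O\big(\sigma/(n\sqrt K)\big)=\tilde O\big(B\sqrt{dK}/(\varepsilon n)\big).$$
With suitable constants, both bounds hold with probability at least $0.995$. So it is enough to take
$$n=\tilde O\left(B^2+\frac{B^2d}K+\frac{B\sqrt{dK}}\varepsilon\right).$$
Substituting $K$ and $B$ proves the theorem. ∎

## Appendix B: Deferred Proofs

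*Proof of Lemma 3.4.* Fix $u\in\mathbb R^d$. Let $X\sim N(u/2,\frac34I_d)$ and $m(u)=\mathbb E\nabla f(X)$.

For any $z\in\mathbb R^d$, the law of $X+z$ has KL divergence $\frac23\|z\|^2$ from the law of $X$. Convexity of $f+\|\cdot\|^2$ gives
$$f(X+z)\ge f(X)+\langle\nabla f(X),z\rangle-\|z\|^2 .$$
By Fact 2.1(1),
$$\log\mathbb Ee^{f(X)}\ge\mathbb Ef(X)+\langle m(u),z\rangle-\tfrac53\|z\|^2 .$$
The choice $z=\frac3{10}m(u)$ shows that
$$\log\mathbb Ee^{f(X)}-\mathbb Ef(X)\ge\tfrac3{20}\|m(u)\|^2 .$$

Now average over $u\sim\gamma$, so that $X\sim\gamma$. By Jensen's inequality,
$$\log\mathbb E_\gamma e^f-\mathbb E_\gamma f\ge\tfrac3{20}\,\mathbb E\|m(u)\|^2 .$$
Finally, $\nabla T_{1/2}f(u)=m(u)/2$. The Poincaré inequality gives
$$\mathrm{Var}_\gamma(T_{1/2}f)\le\tfrac14\mathbb E\|m(u)\|^2\le\tfrac53\big(\log\mathbb E_\gamma e^f-\mathbb E_\gamma f\big).$$
This proves the lemma. ∎
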